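# The Sample Complexity of Strongly Monotone Multistage Stochastic Inclusions with Long-Range Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants in the exponent, the number of conditional samples needed to compute the first-stage decision of a multistage stochastic inclusion in Hilbert spaces. In every scenario the single-valued operator is strongly monotone and Lipschitz, with condition number $\kappa\ge2$. There are $T$ random stages with arbitrary dependence, and each stage interacts with at most the next $\ell$ stages. For a relative accuracy $\varepsilon\le1/40$, put $K=\lceil\kappa\log(1/\varepsilon)\rceil$ and $h=\min\{T,\ell K\}$. If $K\ge96$, the minimax complexity, taken over all dimensions, is
$$\Big[\varepsilon^{-1}\binom{h+K}{K}\Big]^{\Theta(1)}.$$
For smooth strongly convex programs the same law holds with $\sqrt\kappa$ in place of $\kappa$. A multilevel forward-backward-forward method attains the first bound, and a multilevel inertial method attains the second. With unrestricted coupling and $T\ge K^2$, the complexity is therefore $T^{\Theta(K)}$. For $T\ge K^K$, this remains true for unconstrained problems with one real decision per stage. In particular, with unrestricted coupling no method is polynomial in both $T$ and $1/\varepsilon$, even when $\kappa=2$.

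**Keywords.** Multistage stochastic variational inequality; monotone inclusion; forward-backward-forward splitting; inertial algorithm; multilevel Monte Carlo; sample complexity; lower bound.

## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_T)$ be a random process, and let $\mathcal F_t$ be generated by $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. We seek an adapted sequence of decisions $x=(x_0,\dots,x_T)$ such that
$$0\in A_t(x_t;\xi_{[t]})+\mathbb E[V_t(x;\xi)\mid\mathcal F_t],\qquad t=0,\dots,T. \tag{1.1}$$
Here each $A_t$ is maximally monotone, and $V=(V_0,\dots,V_T)$ is monotone and Lipschitz. This is the multistage model of Rockafellar and Wets [17] with stagewise set-valued parts. It covers smooth convex stochastic programs and monotone equilibrium problems. The law of $\xi$ is available only through a simulator that extends a given history.

**Stochastic splitting.** Tseng's forward-backward-forward (FBF) method [22] has stochastic versions with one inertial step, due to Cui et al. [8], and with two, due to Gibali, Ogwo and Shehu [10]. The latter paper is our starting point. It uses independent, geometrically growing mini-batches and gives complexity $O(\varepsilon^{-2})$ for root-mean-square error $\varepsilon$ under strong monotonicity. Its main test problem is a two-stage Rockafellar–Wets model.

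Although (1.1) is an inclusion in a Hilbert space, that bound does not give its cost. An iterate is now an entire policy, and evaluating it on a new scenario requires further simulation. We ask what the true cost is and how much inertia can reduce it.

**Sampling in many stages.** The classical bounds for sample average approximation grow exponentially in $T$ [20, 21], and Reaiche [16] proved a lower bound for that method. The bounds for dynamic stochastic approximation [14] have an accuracy exponent proportional to $T$, even under strong convexity. Multilevel estimators reduce such exponents for nested expectations and conditional compositional optimization [5, 18].

**Policies computed on demand.** The closest work runs a first-order method in policy space and evaluates the iterates recursively, only where they are needed.

Zhang and Jaillet [23] treat coupling between consecutive stages. They obtain total error $O(\epsilon T)$ with $O(T\min\{e^{C/\epsilon^2},(C/\epsilon)^{2T}\})$ oracle calls, and they also give an accelerated variant for smooth and strongly convex costs.

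Cetin, Chen and Goldberg [7] treat packing problems, in which distant stages interact. They observe that $k$ iterations of the direct recursion cost about $T^k$. They remove this dependence by subsampling the sums in the packing constraints. Neither result decides whether the factor $T^k$ can be avoided for a general smooth coupling.

**Our contributions.** Under Assumption 2.1 and in the parameter range stated in the abstract, we prove the following.

1. **A binomial law.** The minimax number $N$ of samples satisfies
$$\max\Big\{\frac{\varepsilon^{-2}}7,\binom{h+K}{K}^{c}\Big\}\le N\le\varepsilon^{-2}\binom{h+K}{K}^{C}$$
with absolute constants $c,C>0$ (Theorem 6.4). The lower bound covers all adaptive randomized methods.
2. **The price of long-range coupling.** The dependence $T^{\Theta(K)}$ is necessary for unrestricted coupling and $T\ge K^2$. For $T\ge K^K$ it is necessary even with scalar decisions and no constraints (Theorem 7.1).
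3. **The value of inertia.** For strongly convex programs, one inertial step lowers the degree in $T$ from order $\kappa\log(1/\varepsilon)$ to the optimal order $\sqrt\kappa\log(1/\varepsilon)$. For general strongly monotone operators, the optimal order is attained without inertia, so no number of inertial steps improves it.
4. **Smooth convex programs.** Without strong convexity, the binomial law holds for small objective error $\varepsilon$, with $K=\lceil\varepsilon^{-1/2}\rceil$ (Corollary 8.1).

To our knowledge, matching bounds of this kind have not appeared in the literature.

**Technical highlights.** The algorithm combines on-demand evaluation [7, 23] with telescoping estimators in the style of multilevel Monte Carlo [11] and multilevel Picard iteration [9]. The descent terms of the splitting method absorb the variance. As a result, the newest difference needs only a constant batch, whatever the value of $\kappa$.

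The lower bound uses a chain of variables, as in Nesterov's worst-case quadratics [15], together with secret sharing [6, 19]. The new ingredient is an encoding along $R$ coin flips. A sampled path reveals at most one of $R$ hidden symbols, while a single link of the chain recovers all of them without expanding distances. Related exponential lower bounds in other models concern planning [12] and the local solution of linear systems [2].

**Organization.** Section 2 defines the model. Sections 3 and 4 give the algorithms and the upper bound. Section 5 turns encodings into monotone problems, and Section 6 proves the binomial law. Sections 7 and 8 treat scalar decisions and smooth convex programs. Section 9 concludes.

## 2. Preliminaries

Let $H=H_0\oplus\dots\oplus H_T$ be a sum of separable real Hilbert spaces, with norm $|\cdot|$. For random vectors we write $\|x\|^2=\mathbb E|x|^2$. The $\xi_t$ take values in standard Borel spaces, and $\mathcal F_0$ is trivial. A *policy* is a square-integrable $x$ such that each $x_t$ is $\mathcal F_t$-measurable. All data, including the resolvents, are jointly measurable. Logarithms are natural.

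**Assumption 2.1.**

1. Each $A_t(\cdot;\xi_{[t]})$ is maximally monotone on $H_t$.
2. For every $\xi$, the map $V(\cdot;\xi):H\to H$ is $1$-Lipschitz and $\kappa^{-1}$-strongly monotone, where $\kappa\ge2$.
3. Problem (1.1) has a solution policy $x^*$ with $\|x^*\|\le1$, and $\|V(0)\|\le1$.
4. The coupling has *range* $\ell\in\{1,\dots,T\}$: the component $V_t(x;\xi)$ depends only on $x_s$ and $\xi_s$ with $s\le t+\ell$.

Rescaling covers a general Lipschitz constant $L$ and bounds $\|x^*\|\le D$, $\|V(0)\|\le LD$, with errors measured relative to $D$. The case $\ell=1$ includes the usual coupling of consecutive stages. The case $\ell=T$ imposes no restriction.

The problem is *potential* if $V=\nabla\varphi(\cdot;\xi)$ and $A_t=\partial g_t(\cdot;\xi_{[t]})$, with $g_t$ proper, closed and convex. It is then a multistage convex program. With $g(x)=\sum_tg_t(x_t)$, its optimality gap is
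$$F(x)=\mathbb E\big[(\varphi+g)(x)-(\varphi+g)(x^*)\big]\ge\frac1{2\kappa}\|x-x^*\|^2. \tag{2.1}$$

**Sampling model.** A method knows $A$ and $V$ and starts with the empty history. One *sample* takes a history $\xi_{[t]}$ already generated and extends it by an independent draw of $\xi_{t+1}$ from its conditional law. Let $N$ be the least budget with which some randomized method guarantees
$$\mathbb E|\hat x_0-x_0^*|^2\le\varepsilon^2$$
for every problem in the class.

We treat the full class and its potential subclass together. Put $\kappa_*=\kappa$ for the former and $\kappa_*=\sqrt\kappa$ for the latter, and define
$$K=\lceil\kappa_*\log(1/\varepsilon)\rceil,\qquad h=\min\{T,\ell K\},\qquad \mathfrak B=\binom{h+K}{K}.$$

**Inequalities.** For integers $1\le p\le q$,
$$(1+q/p)^p\le\binom{p+q}{p}\le(1+q/p)^{3p}. \tag{2.2}$$
The first inequality also holds for $p>q$. By (2.2), multiplying $h$ and $K$ by a positive integer $a$ replaces $\mathfrak B$ by at most $\mathfrak B^{3a}$.

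If $\varphi$ is convex with $1$-Lipschitz gradient, then [3, 15]
$$\varphi(u)-\varphi(y)-\langle\nabla\varphi(y),u-y\rangle\ge\tfrac12|\nabla\varphi(u)-\nabla\varphi(y)|^2. \tag{2.3}$$
We also use Kirszbraun's theorem [13]: a nonexpansive map from a subset of one Euclidean space into another has a nonexpansive extension to the whole space.

## 3. The Multilevel Algorithms

Both methods generate query points $u^0=0,u^1,\dots$, together with estimates $G^k_t$ of the conditional mean of $V_t(u^k)$. Let $J$ apply $(\mathrm{Id}+A_t/4)^{-1}$ at each stage. All updates are stagewise, so $u_t^{k+1}$ is a function of $\xi_{[t]}$ and $G_t^0,\dots,G_t^k$.

**Algorithm 1 (multilevel FBF).** Put $\tau=(1-\frac1{4\kappa})^{-1/2}$ and $x^0=0$. With query points $u^{2k}=x^k$ and $u^{2k+1}=z^k$, iterate
$$z^k=J\big(x^k-\tfrac14G^{2k}\big),\qquad x^{k+1}=z^k-\tfrac14\big(G^{2k+1}-G^{2k}\big).$$

**Algorithm 2 (multilevel inertial method, for potential problems).** Put $k_0=\lceil4\sqrt\kappa\rceil$, $\theta=2/(k_0+2)$, $\tau=(1-\theta)^{-1}$ and $x^{-1}=x^0=0$. With query points $u^k=y^k$, iterate
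$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=J\big(y^k-\tfrac14G^k\big).$$
Here $\beta_k=\frac{k-1}{k+2}$ for $k\le k_0$, and $\beta_k=\frac{1-\theta}{1+\theta}$ for $k>k_0$. With exact estimates, this is an accelerated proximal gradient method [4, 15].

**The estimator.** Define
$$\Delta^0=V(u^0),\qquad \Delta^j=V(u^j)-V(u^{j-1}),\qquad m_i=\lceil16(i+1)^4\tau^i\rceil.$$
Every generated history is a *node* and stores its own iterates. Suppose $u^0,\dots,u^k$ are known at a node of depth $t$ and at its ancestors. Then $G_t^k$ is computed as follows.

1. For each $j=0,\dots,k$, draw $m_{k-j}$ fresh, independent continuations of the node up to depth $\min\{t+\ell,T\}$.
2. On each continuation drawn for $j$, compute $u^0,\dots,u^j$ at the new nodes, in order of depth, by the same procedure. Then evaluate $\Delta_t^j$, using the stored iterates at depths up to $t$.
3. Average these evaluations for each $j$, and add the $k+1$ averages.

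Step 2 needs only estimates of index less than $j\le k$, so the recursion terminates.

For the analysis, draw a reference scenario $\xi$ and run the procedure at each of its nodes. This defines random vectors $u^k,G^k\in H$. The computation at the root does not use the reference scenario.

Represent all simulation by independent uniform variables. Let $\omega_t^k$ collect those used to compute $G_t^k$ at the reference node of depth $t$, including all recursive calls. These seeds are independent of one another and of $\xi$. Put
$$\mathcal G_t=\sigma\big(\xi_{[t]},\ \omega_s^j:s\le t,\ j\ge0\big),\qquad(\Pi y)_t=\mathbb E[y_t\mid\mathcal G_t].$$
All iterates are adapted to $(\mathcal G_t)$. On functions of $\xi$ alone, $\Pi$ agrees with conditioning on $(\mathcal F_t)$. Hence $-\Pi V(x^*)\in A(x^*)$, and the iterates are square integrable by induction and nonexpansiveness of $J$.

**Lemma 3.1 (Stochastic conditioning).** *The error $e^k=G^k-\Pi V(u^k)$ has conditional mean zero given $\xi$ and all seeds $\omega_s^j$ with $j<k$. If positive weights satisfy $c_k\le(k-j+1)^2\tau^{k-j}c_j$ for all $j\le k$, then*
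$$\sum_{k<n}c_k\|e^k\|^2\le\frac18\sum_{k<n}c_k\|\Delta^k\|^2. \tag{3.1}$$

*Proof.* The variable $\Delta_t^j$ is a function of two groups of variables. The first consists of $\xi_{[t]}$ and the seeds $\omega_s^i$ with $s\le t$ and $i<j$. The second consists of the later observations and the seeds $\omega_s^i$ with $s>t$ and $i<j$. A fresh continuation keeps the first group and redraws the second from its conditional law.

Under the conditioning in the statement, the evaluations in Step 2 are therefore independent. Those drawn for $j$ have the conditional law of $\Delta^j_t$ given $\mathcal G_t$. The means of the averages add up to $(\Pi V(u^k))_t$. Adding their variances and summing over $t$ gives
$$\|e^k\|^2\le\sum_{j\le k}\|\Delta^j\|^2/m_{k-j}.$$
Finally, $\sum_{k\ge j}c_k/m_{k-j}\le\frac{c_j}{16}\sum_{i\ge1}i^{-2}\le c_j/8$. ∎

## 4. Convergence Analysis

In this section inner products include expectation.

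**Lemma 4.1 (Multilevel FBF).** *Algorithm 1 satisfies $\|x^n-x^*\|^2\le2\tau^{-2n}$.*

*Proof.* Put
$$r_k=\|x^k-x^*\|^2,\quad a_k=\|x^k-z^k\|^2,\quad b_k=\|x^{k+1}-z^k\|^2,\quad \nu_k=\|e^{2k}\|^2+\|e^{2k+1}\|^2.$$
The updates give $4(x^k-x^{k+1})-G^{2k+1}\in A(z^k)$. The vector $z^k-x^*$ is adapted and orthogonal to $e^{2k+1}$. Monotonicity of $A$ therefore yields
$$4\langle x^k-x^{k+1},z^k-x^*\rangle\ge\langle V(z^k)-V(x^*),z^k-x^*\rangle\ge\kappa^{-1}\|z^k-x^*\|^2.$$
The left side equals $2(r_k-r_{k+1}-a_k+b_k)$. Since $\|z^k-x^*\|^2\ge r_k/2-a_k$ and $\kappa\ge2$, we obtain
$$r_{k+1}\le\tau^{-2}r_k-\tfrac34a_k+b_k.$$
Lipschitz continuity gives $b_k\le\frac3{16}(a_k+\nu_k)$. Hence
$$r_{k+1}+\tfrac38(a_k+b_k)\le\tau^{-2}r_k+\tfrac38\nu_k. \tag{4.1}$$

Let $S=\sum_{k<n}\tau^{2k+2}(a_k+b_k)$. We have $\|\Delta^0\|\le1$, $\|\Delta^{2k+1}\|^2\le a_k$ and $\|\Delta^{2k+2}\|^2\le b_k$. Multiply (4.1) by $\tau^{2k+2}$, sum over $k<n$, and apply (3.1) with $c_k=\tau^k$:
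$$\tau^{2n}r_n+\tfrac38S\le1+\tfrac38\cdot\tfrac{\tau^2}8(1+S).$$
The claim follows because $\tau^2\le8/7$. ∎

For the inertial method we keep the term supplied by (2.3) and use it to absorb the variance. A similar device appears in accelerated finite-sum methods [1].

**Lemma 4.2 (Multilevel inertia).** *For a potential problem and $n>k_0$, Algorithm 2 satisfies*
$$\|x^n-x^*\|^2\le2\kappa F(x^n)\le15\tau^{-n}.$$

*Proof.* **Step 1 (One iteration).** Write $d=y^k-x^{k+1}$, and let $B(u)$ be the expectation of the left side of (2.3) at $y=y^k$. We have $4d-G^k\in\partial g(x^{k+1})$. This subgradient is square integrable, so $F(x^{k+1})$ is finite.

Let $u=x^*$, or let $u=x^k$ with $k\ge1$. Smoothness and the subgradient inequality give
$$F(x^{k+1})\le F(u)-B(u)+\langle4d-e^k,x^{k+1}-u\rangle+\tfrac12\|d\|^2.$$
Since $e^k$ is orthogonal to $y^k-u$, Young's inequality yields
$$F(x^{k+1})\le F(u)-B(u)+4\langle d,y^k-u\rangle-3\|d\|^2+\tfrac12\|e^k\|^2. \tag{4.2}$$

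**Step 2 (Lyapunov descent).** Let $\theta_k=2/(\min\{k,k_0\}+2)$. Let $\pi_k=0$ for $k\le k_0$ and $\pi_k=\theta$ otherwise. Define
$$v^0=0,\qquad v^{k+1}=x^k+(x^{k+1}-x^k)/\theta_k,\qquad \bar u=(1-\theta_k)x^k+\theta_kx^*.$$
The choice of $\beta_k$ gives
$$y^k-\bar u=\theta_k\big[(1-\pi_k)v^k+\pi_ky^k-x^*\big],\qquad x^{k+1}-\bar u=\theta_k(v^{k+1}-x^*).$$
Put $a_k=\|V(y^k)-V(x^k)\|^2$ and $b_k=\|d\|^2$. Average (4.2) over $u=x^k,x^*$ with weights $1-\theta_k,\theta_k$; at $k=0$ only $x^*$ is used. We then apply
$$4\langle d,y^k-\bar u\rangle=2\|y^k-\bar u\|^2-2\|x^{k+1}-\bar u\|^2+2b_k,$$
$$B(x^k)\ge\tfrac12a_k,\qquad B(x^*)\ge\tfrac1{2\kappa}\|y^k-x^*\|^2.$$

Bound $\|y^k-\bar u\|^2$ by convexity of the squared norm. The resulting term $2\theta_k^2\pi_k\|y^k-x^*\|^2$ is at most $\theta_kB(x^*)$, because $4\theta^2\le1/\kappa$. Moreover $a_0=0$, and for $k\ge1$,
$$1-\theta_k\ge\tfrac13,\qquad (1-\theta_k)/\theta_k^2\le(1-\pi_k)/\theta_{k-1}^2.$$
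With $\Psi_0=2\|x^*\|^2$ and $\Psi_k=F(x^k)/\theta_{k-1}^2+2\|v^k-x^*\|^2$, we obtain
$$\Psi_{k+1}+\theta_k^{-2}\big(\tfrac16a_k+b_k\big)\le(1-\pi_k)\Psi_k+\tfrac12\theta_k^{-2}\|e^k\|^2. \tag{4.3}$$

**Step 3 (Summation).** Let $P_k=\tau^{\max\{k-k_0,0\}}$ and $c_k=P_k/\theta_k^2$. These weights satisfy the hypothesis of Lemma 3.1. Also $c_0=1$ and $c_k\le\frac94c_{k-1}$, since $\tau\le4/3$.

Put $S=\sum_{k<n}c_k(a_k/6+b_k)$. From $\|\Delta^k\|^2\le2a_k+2b_{k-1}$ for $k\ge1$, we get $\sum_{k<n}c_k\|\Delta^k\|^2\le1+12S$. Multiplying (4.3) by $P_k$ and summing gives
$$P_{n-1}\Psi_n+S\le2+\tfrac1{16}(1+12S).$$
Thus $P_{n-1}\Psi_n\le3$. Since $\tau^{k_0+1}=(1+2/k_0)^{k_0+1}<10$, we conclude that $F(x^n)\le30\theta^2\tau^{-n}$. Now use $4\theta^2\le1/\kappa$ and (2.1). ∎

**Lemma 4.3 (Size of the recursion).** *Computing $G^0,\dots,G^{n-1}$ at one node uses at most $\tau^n\binom{h'+n}{n}^{11}$ samples, where $h'=\min\{T,\ell n\}$.*

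*Proof.* Say that a node has level $j$ if $G^0,\dots,G^{j-1}$ are computed there. For $1\le d\le j$, such a node creates
$$\sum_{i<d}m_i\le(2d)^5\tau^d$$
continuations of level $j-d$. Each continuation has at most one node at each of the next $\ell$ depths.

A node created after $p$ nested calls determines two sequences. The first consists of $p$ increasing depths, at most $h'$ beyond the initial depth. The second consists of positive level decrements $d_1,\dots,d_p$ with sum at most $n$. The number of pairs of sequences is at most
$$\sum_p\binom{h'}p\binom np=\binom{h'+n}{n}=:\mathfrak B'.$$
Each pair accounts for at most $\tau^n\prod_i(2d_i)^5$ nodes. By the arithmetic–geometric mean inequality, (2.2) and $p\le h'$,
$$\prod_i2d_i\le(2n/p)^p\le(1+n/p)^{2p}\le(\mathfrak B')^2.$$
Each new node costs one sample, which proves the bound. ∎

**Theorem 4.4 (Upper bound).** *Under Assumption 2.1, let $\varepsilon\le1/40$. Algorithm 1 for the full class, and Algorithm 2 for the potential class, produce a randomized policy $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$. Each decision along an observed scenario, including $\hat x_0$, needs at most $\varepsilon^{-2}\mathfrak B^C$ samples, component evaluations of $V$, and stagewise resolvents. The constant $C$ is absolute.*

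*Proof.* In both algorithms $\log\tau\ge1/(8\kappa_*)$ and $\tau\le4/3$. Let $n$ be the least even integer with $\tau^n\ge15\varepsilon^{-2}$. Then $n\le26K$ and $\tau^n\le27\varepsilon^{-2}$. For Algorithm 2 we also have $n>k_0$.

Lemmas 4.1 and 4.2 give the required accuracy after $n$ estimates. Since $h'\le26h$, Lemma 4.3 and (2.2) bound the number of samples. Each continuation needs at most two evaluations of a component of $V$, and each node needs at most $n\le26\mathfrak B$ resolvents. At a node of depth $T$, simply $G_T^k=V_T(u^k)$. Absolute factors are absorbed because $\mathfrak B\ge2$. ∎

## 5. From Encodings to Monotone Problems

In Sections 5–7 we assume $\varepsilon\le1/40$ and $K\ge96$, and inner products are pointwise.

The hard problems are driven by independent uniform digits $\zeta=(\zeta_1,\zeta_2,\dots)$ whose law is known. A hidden datum $\vartheta$, taken from a finite set, affects only the last observation. We write $\Pi$ for the projection onto vectors adapted to the digits.

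**Definition 5.1 (Chain).** A *chain of length $n$ and cost $b\ge2$* consists of:

- Euclidean spaces $E_0,\dots,E_n$ whose coordinates are assigned to stages, with $E_0$ at stage $0$;
- adapted unit vectors $X_i^\vartheta(\zeta)\in E_i$;
- linear maps $S_i(\zeta),S_i'(\zeta)$ from $E_i$ to Euclidean spaces, for $1\le i\le n$, that do not depend on $\vartheta$ and have squared norm at most $b$.

Put $S_0=\mathrm{Id}$, $u_i^\vartheta=S_{i-1}X_{i-1}^\vartheta$ for $1\le i\le n+1$, and $v_i^\vartheta=S_i'X_i^\vartheta$ for $1\le i\le n$. These must be unit vectors. For $1\le i\le n$ we require
$$\Pi(S_i^*S_iX_i^\vartheta)=\Pi(S_i'^*S_i'X_i^\vartheta)=X_i^\vartheta, \tag{5.1}$$
$$\delta_i\,|u_i^\vartheta-u_i^{\tilde\vartheta}|^2\le|v_i^\vartheta-v_i^{\tilde\vartheta}|^2\quad\text{for all }\zeta,\vartheta,\tilde\vartheta, \tag{5.2}$$
with constants $\delta_i\in(0,1]$. The associated process $\xi$ reveals the digits. Together with the last digit it reveals the vector $o=u_{n+1}^\vartheta(\zeta)$.

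The next lemma builds an operator that carries information from $o$ back to $X_0^\vartheta$.

**Lemma 5.2 (Realization of a chain).** *Suppose $nb\le K/48$. There is an operator $V$, independent of $\vartheta$, such that for every $\vartheta$ the problem with $A=0$ satisfies items 1–3 of Assumption 2.1. The operator is a gradient when $\kappa_*=\sqrt\kappa$. The $E_0$-component of the solution is $aX_0^\vartheta$, where $a$ is independent of $\vartheta$ and*
$$a^2\ge\frac\varepsilon9\prod_{i=1}^n\delta_i.$$

*Proof.* **Step 1 (Parameters).** Put $\nu=6b/\kappa$ and $s=\sqrt\nu$. Choose
$$(p,\varrho)=\big(\tfrac12,\,1+\nu\big)\ \text{ for the full class},\qquad (p,\varrho)=\Big(\frac s{1+s},\,(1+s)^3\Big)\ \text{ for the potential class}.$$
In both cases $\varrho\ge1+\nu$ and $\varrho^2\ge1+\nu/p$. Define
$$\gamma=\sqrt{\frac\nu{p+\nu}},\qquad\alpha_n=\frac\gamma{3(1+\nu)},\qquad\alpha_{i-1}=\frac{\sqrt{\delta_i}}{\varrho}\,\alpha_i.$$

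**Step 2 (Links).** For each $\zeta$ and $1\le i\le n$ we construct a monotone, $\frac32$-Lipschitz map $M_i$ such that
$$M_i(\alpha_{i-1}u_i^\vartheta,\alpha_iv_i^\vartheta)=\big(-(p+\nu)\alpha_{i-1}u_i^\vartheta,\ p\alpha_iv_i^\vartheta\big)\quad\text{for all }\vartheta. \tag{5.3}$$
It depends on $\zeta$ only through the finite set of pairs $(u_i^\vartheta,v_i^\vartheta)$.

For the full class, (5.2) shows that $\alpha_iv_i^\vartheta\mapsto(1+\nu)\alpha_{i-1}u_i^\vartheta$ is well defined and nonexpansive. Let $f_i$ be a nonexpansive extension, and put
$$M_i(U,W)=\big(U/2-f_i(W),\ W/2\big).$$
This map is $\frac32$-Lipschitz and satisfies (5.3). It is monotone because $\frac12|\Delta U|^2-|\Delta U||\Delta W|+\frac12|\Delta W|^2\ge0$.

For the potential class, let $C_i$ be the convex hull of the points
$$c^\vartheta=\big((1+p+\nu)\alpha_{i-1}u_i^\vartheta,\ (1-p)\alpha_iv_i^\vartheta\big).$$
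Let $M_i=\mathrm{Id}-\mathrm{Proj}_{C_i}$. This is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,C_i)$.

Denote the right side of (5.3) by $r^\vartheta$. The argument of $M_i$ in (5.3) is $c^\vartheta+r^\vartheta$, so it suffices to show that $r^\vartheta$ is normal to $C_i$ at $c^\vartheta$. Since the $u_i^\vartheta$ and $v_i^\vartheta$ are unit vectors,
$$2\langle r^\vartheta,c^\vartheta-c^{\tilde\vartheta}\rangle=p(1-p)\alpha_i^2|v_i^\vartheta-v_i^{\tilde\vartheta}|^2-(p+\nu)(1+p+\nu)\alpha_{i-1}^2|u_i^\vartheta-u_i^{\tilde\vartheta}|^2.$$
This is nonnegative by (5.2), because
$$\frac{(p+\nu)(1+p+\nu)}{p(1-p)}\le(1+s)^5\le\varrho^2.$$

**Step 3 (The operator).** Add the constant map $M_{n+1}=-(p+\nu)\alpha_no$, and let $M$ be the direct sum of $M_1,\dots,M_{n+1}$. For $x=(x^{(0)},\dots,x^{(n)})$ with $x^{(i)}\in E_i$, put
$$\mathcal Sx=\big((\gamma x^{(0)},S_1'x^{(1)}),\ (S_1x^{(1)},S_2'x^{(2)}),\ \dots,\ (S_{n-1}x^{(n-1)},S_n'x^{(n)}),\ S_nx^{(n)}\big),$$
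$$V(x)=\frac x\kappa+\frac1{6b}\,\mathcal S^*M(\mathcal Sx). \tag{5.4}$$
The squared norm of $\mathcal S$ is at most $2b$. Hence $V$ is $\kappa^{-1}$-strongly monotone, with Lipschitz constant at most $\kappa^{-1}+\frac12\le1$. In the potential case it is a gradient.

**Step 4 (The solution).** Let $x^*$ have components $(\alpha_0/\gamma)X_0^\vartheta$ and $\alpha_iX_i^\vartheta$ for $i\ge1$. By (5.1) and (5.3), the components of $6b\,\Pi V(x^*)$ are
$$\big(\nu/\gamma-\gamma(p+\nu)\big)\alpha_0X_0^\vartheta=0,\qquad\big(\nu+p-(p+\nu)\big)\alpha_iX_i^\vartheta=0.$$
So $x^*$ solves (1.1). Since $(1-\varrho^{-2})^{-1}\le\gamma^{-2}$,
$$|x^*|\le\frac{\sqrt2\,\alpha_n}\gamma=\frac{\sqrt2}{3(1+\nu)}.$$
Equation (5.3) gives $|M(\mathcal Sx^*)|\le\sqrt2(1+\nu)|x^*|$. Therefore
$$|V(0)|\le|V(x^*)|+|x^*|\le2(1+\nu)|x^*|<1.$$

Finally, $a=\alpha_0/\gamma\ge\frac13\varrho^{-2n}\prod_i\sqrt{\delta_i}$. In both cases $\log\varrho\le6b/\kappa_*$. Since $nb\le K/48\le\kappa_*\log(1/\varepsilon)/24$, we have $\varrho^{-2n}\ge\sqrt\varepsilon$. ∎

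In (5.4), the $E_i$-component of $V$ involves only links $i$ and $i+1$. This determines the range in each application. Unused stages are filled with scalar decisions and $V_t=x_t$.

A *leaf* is a complete digit string. A method using $N$ samples observes $o$ at no more than $N$ leaves.

**Lemma 5.3 (Adaptive sampling).** *Give $\vartheta$ any prior. Suppose a transcript of a randomized method contains exactly the leaves in $\mathcal L$. Then the posterior of $\vartheta$ is the prior conditioned on the recorded values of $o$ on the fixed set $\mathcal L$.*

*Proof.* Fix the internal randomness of the method. Its choices are determined by earlier answers, and the digit probabilities do not depend on $\vartheta$. The likelihood of the transcript is therefore a constant times the indicator that $\vartheta$ produces the recorded values. ∎

## 6. The Binomial Law

For $s\in\{0,1\}^Q$, let $\iota(s)=Q^{-1/2}(\mathbf e_{s_1},\dots,\mathbf e_{s_Q})$, where $\mathbf e_0,\mathbf e_1$ are orthonormal. Both constructions in this section take $s$ uniform, $X_0=\iota(s)$ and $\delta_i=1$.

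Suppose that after every transcript at least half the bits of $s$ are still uniform. Each such bit contributes $a^2/(2Q)$ to the posterior variance of $aX_0$. The mean-square error is then at least
$$a^2/4\ge\varepsilon/36>\varepsilon^2. \tag{6.1}$$

**Short range.** A direct construction suffices here.

**Proposition 6.1.** *Let $n\ge1$ and $b\ge2$ be integers with $n\le T$ and $nb\le K/48$. Then $N>b^n/2$ for every range $\ell$.*

*Proof.* Use $n$ digits that are uniform on $b$ values, and index the $Q=b^n$ bits of $s$ by the leaves. At stage $i-1$, let $X_i$ be $\iota$ applied to the bits whose index starts with $\zeta_1,\dots,\zeta_{i-1}$. Let $S_i'=\mathrm{Id}$. Let $S_i$ extract the block with next digit $\zeta_i$ and multiply it by $\sqrt b$.

Then (5.1) holds and $u_i=v_i$. This is a chain of cost $b$, and (5.4) has range $1$. Each leaf reveals one bit. Apply Lemmas 5.2 and 5.3 and (6.1). ∎

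**Long range.** In Proposition 6.1, a branching factor $b$ costs $b$ in the chain. We now obtain an arbitrary factor $R$ at cost $2$ by spreading it over $R$ stages.

Let $\mathbb A$ be a finite abelian group and $\sigma=(\sigma_0,\dots,\sigma_{R-1})\in\mathbb A^R$. We attach a label $\lambda(y)$ to each binary word $y$ of length at most $R$, starting with $\lambda(\emptyset)=\sigma_0$. If $y$ has length $j-1$ with $1\le j\le R-1$, draw an independent uniform mask $r_y\in\mathbb A$ and set
$$\lambda(y0)=(\lambda(y),\,r_y),\qquad\lambda(y1)=(\lambda(y),\,\sigma_j-r_y).$$
If $y$ has length $R-1$, set $\lambda(y0)=\lambda(y1)=\lambda(y)$.

For $w\in\{0,1\}^R$, the *output* is $\lambda(w)\in\mathbb A^R$. For $1\le j\le R$, the $j$-th *own label* is $\lambda(w_1\cdots w_j)$, and the $j$-th *sibling label* is $\lambda(w_1\cdots w_{j-1}(1-w_j))$.

**Lemma 6.2 (Sibling encoding).**

*(a) The output determines all own labels.*

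*(b) Fix $w$, and encode $\sigma$ and $\tilde\sigma$ with arbitrary masks. The number of agreeing sibling labels is at most the number of indices $j$ with $\sigma_j=\tilde\sigma_j$.*

*(c) For a fixed set $W\subseteq\{0,1\}^R$, the joint law of the outputs at $W$ depends on at most $|W|$ entries of $\sigma$.*

*Proof.* (a) The own labels are initial segments of the output.

(b) Let $I$ be the set of positions where the sibling labels agree, and assume it is nonempty. Every label contains $\sigma_0$, so $\sigma_0=\tilde\sigma_0$. Let $j\in I$ with $j<\max I$. The sibling label at position $\max I$ contains the $j$-th own label. Thus the own and sibling labels both agree at position $j$. Their last entries add up to $\sigma_j$, so $\sigma_j=\tilde\sigma_j$. Together with index $0$, this gives $|I|$ agreements.

(c) The case $W=\emptyset$ is trivial. Otherwise the tree of prefixes of $W$ has $|W|-1$ branching vertices. At a nonbranching vertex, at most one of $r_y$ and $\sigma_j-r_y$ is used, and it is uniform whatever $\sigma_j$ is. The law therefore depends only on $\sigma_0$ and on at most one further entry per branching vertex. ∎

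**Proposition 6.3.** *Let $n\ge1$ and $R\ge2$ be integers with $n\le K/96$, $nR\le T$ and $2R\le\ell$. Then $N>R^n/2$.*

*Proof.* **Step 1 (Repeated encoding).** Divide $nR$ fair binary digits into $n$ consecutive windows. Let $s^0=s$ consist of $Q=R^n$ uniform elements of $\mathbb Z/2\mathbb Z$.

At the start of window $i$, the current state $s^{i-1}$ is a list of $R^{n-i+1}$ symbols from a finite abelian group. Split it into $R^{n-i}$ blocks of $R$ symbols. Encode each block along the digits $w$ of the window, using independent masks for different blocks and different earlier histories. Treat each output as a single symbol, and let $s^i$ be the list of outputs. The datum $\vartheta$ consists of $s$ and all masks.

**Step 2 (The chain).** The vector $X_i$ has one component for each block, each position $j\le R$, and each $c\in\{0,1\}$. This component is the standard basis vector indexed by that block's label $\lambda(w_1\cdots w_{j-1}c)$. All components are scaled equally so that $|X_i|=1$. Those with position $j$ are assigned to the stage just before $w_j$ is revealed, so $X_i$ is adapted.

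Let $S_i$ keep the components with $c=w_j$, and let $S_i'$ keep those with $c=1-w_j$. Both maps multiply by $\sqrt2$. Thus $S_iX_i$ represents the own labels and $S_i'X_i$ the sibling labels, and both are unit vectors. Identity (5.1) holds because $2\cdot\mathbf 1\{w_j=c\}$ has conditional mean $1$.

Let $d_H$ be the fraction of positions at which two lists differ. For two hidden data and the same digits, Lemma 6.2(a) and (b) give
$$\tfrac12|u_i-\tilde u_i|^2\le d_H(s^{i-1},\tilde s^{i-1})\le\tfrac12|v_i-\tilde v_i|^2.$$
For $i=1$, the first inequality is an equality by the definition of $\iota$. We thus have a chain of cost $2$ with all $\delta_i=1$.

The $E_i$-component of (5.4) involves nothing after window $i+1$, so the range is at most $2R$. The observation $o$ is a function of the single symbol $s^n$.

**Step 3 (Information in the leaves).** Fix a node at the end of window $i$ and a set $\mathcal L$ of leaves below it. We claim that the law of the observations on $\mathcal L$, given the state $s^i$ at that node, depends on at most $|\mathcal L|$ of its symbols.

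This is clear for $i=n$. Assume it for $i$, and consider a node at the start of window $i$. Given all outputs of this window, the observations below different words $w$ are independent. By induction, those below $w$ depend on at most as many symbols of $s^i(w)$ as there are leaves of $\mathcal L$ below $w$.

For a block $\beta$, let $W_\beta$ be the set of words for which the output of $\beta$ is one of these symbols. Then $\sum_\beta|W_\beta|\le|\mathcal L|$. The blocks use independent masks. By Lemma 6.2(c), block $\beta$ contributes at most $|W_\beta|$ symbols of $s^{i-1}$. This proves the claim.

At the root, Lemma 5.3 now shows that $R^n/2$ samples leave at least half the bits of $s$ uniform. Lemma 5.2 and (6.1) complete the proof. ∎

**Theorem 6.4 (Binomial law).** *There are absolute constants $c,C>0$ with the following property. Let $1\le\ell\le T$, $\kappa\ge2$, $\varepsilon\le1/40$ and $K\ge96$. For the class in Assumption 2.1 with $\kappa_*=\kappa$, and for its potential subclass with $\kappa_*=\sqrt\kappa$,*
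$$\max\{\varepsilon^{-2}/7,\ \mathfrak B^c\}\le N\le\varepsilon^{-2}\mathfrak B^C.$$
*The lower bound holds already for finite-dimensional problems with $A=0$.*

*Proof.* The upper bound is Theorem 4.4.

For the first lower bound, take $V_0=x_0-\xi_1$ with $\xi_1$ Bernoulli. Under a uniform prior on its mean, the Bayes risk after $N$ samples is $1/(6(N+2))$. Hence $N\ge\varepsilon^{-2}/7$.

For the second lower bound, put $n=\lfloor K/96\rfloor\ge K/192$. We use (2.2) in three cases.

- If $h\le K/96$, apply Proposition 6.1 with length $h$ and $b=\lfloor K/(48h)\rfloor\ge2$. Since $1+K/h\le b^8$, we get $\mathfrak B\le b^{24h}\le(2N)^{24}$.
- If $K/96<h\le4K$, apply it with length $n$ and $b=2$. Then $\mathfrak B\le2^{5K}\le(2N)^{960}$.
- If $h>4K$, put $R=\lfloor h/(2K)\rfloor\ge2$. Then $2R\le\ell$ and $nR\le T$, so Proposition 6.3 applies. Since $1+h/K\le R^3$, we get $\mathfrak B\le R^{9K}\le(2N)^{1728}$.

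In each case $2N\le N^2$ finishes the proof. ∎

**Remark 6.5 (Three regimes).** Under the hypotheses of Theorem 6.4, inequality (2.2) gives the following special cases.

| Regime | Sample complexity |
|---|---|
| Short horizon: $T\le K$ | $[\varepsilon^{-1}(1+K/T)^T]^{\Theta(1)}$ |
| Long horizon, range $\ell$: $T\ge\ell K$ | $\varepsilon^{-\Theta(\kappa_*\log(\ell+1))}$, uniformly in $T$ |
| Unrestricted coupling: $\ell=T\ge K^2$ | $T^{\Theta(\kappa_*\log(1/\varepsilon))}$ |

For fixed $T$ and $\kappa$, the upper bound is $\varepsilon^{-2}$ times a power of $\log(1/\varepsilon)$. This recovers the rate of [10] up to logarithms.

## 7. Scalar Decisions

The constructions above use stage spaces whose dimension exceeds the lower bound. For long horizons, an error-correcting layer reduces the total dimension to at most $T+1$. We can then give every coordinate its own stage.

**Theorem 7.1 (Scalar decisions).** *Let $\kappa\ge2$, $\varepsilon\le1/40$, $K\ge96$ and $\ell=T\ge K^K$. Restrict either class to problems with $A=0$ and $H_t=\mathbb R$ for all $t$. Then the minimax number of samples is at least $T^{K/768}$, and hence equals $T^{\Theta(K)}$.*

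*Proof.* **Step 1 (Parameters).** Put
$$n=\lfloor K/96\rfloor,\quad k=\lfloor T^{1/4}\rfloor,\quad R=8nk,\quad\eta=\frac1{4n},\quad d_i=k(8n)^i.$$
By Bertrand's postulate there is a prime $q$ with $4nd_n<q\le8nd_n$. In particular $q>R$.

For a string $z$ over $\mathbb F_q$ of length at most $d_n$, let $P_z$ be the polynomial with coefficient list $z$, and define
$$\psi(z)=q^{-1/2}\sum_{t\in\mathbb F_q}\mathbf e_{(t,P_z(t))}\in\mathbb R^{q^2}.$$
These are unit vectors. For distinct strings of equal length, $0\le\langle\psi(z),\psi(\tilde z)\rangle\le\eta$.

**Step 2 (Encoding).** Let $s^0$ be uniform on two fixed elements of $\mathbb F_q^k$. Let $X_0\in\{-1,1\}$ indicate which one was chosen. We again use $n$ windows of $R$ fair digits.

At the start of window $i$, cut $s^{i-1}\in\mathbb F_q^{d_{i-1}}$ into pieces of length $k$. For each piece, form a polynomial of degree less than $2k$. Its $k$ highest coefficients are the piece, and its other coefficients are fresh and uniform. Let $\sigma_j\in\mathbb F_q^{d_{i-1}/k}$ list the values of these polynomials at $j$, for $j=0,\dots,R-1$. This is ramp secret sharing [6, 19], and it has two properties:

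- any $k$ of the $\sigma_j$ are jointly uniform, whatever $s^{i-1}$ is;
- encodings of distinct states agree in fewer than $2k=\eta R$ positions.

Apply the sibling encoding to $\sigma$, and let $s^i\in\mathbb F_q^{d_i}$ be its output. Use independent randomness at different nodes, and let $\vartheta$ collect $s^0$ and all this randomness.

Define $X_i,S_i,S_i'$ as in Proposition 6.3, now with a single block and with each label represented by $\psi$. Identity (5.1) is unchanged.

If $s^{i-1}=\tilde s^{i-1}$, then $u_i=\tilde u_i$. Otherwise, Lemma 6.2(b) shows that at most $\eta R$ sibling labels agree. Hence $\langle v_i,\tilde v_i\rangle\le2\eta$ and $|v_i-\tilde v_i|^2\ge2(1-2\eta)$. On the other hand, $|u_i-\tilde u_i|^2$ is at most $2$ for $i\ge2$ and at most $4$ for $i=1$.

Thus (5.2) holds with $\delta_1=(1-2\eta)/2$ and $\delta_i=1-2\eta$ for $i\ge2$. Their product is at least $1/4$. Lemma 5.2 gives $a^2\ge\varepsilon/36$.

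**Step 3 (One coordinate per stage).** The chain has $1+2nRq^2$ coordinates, and
$$1+2nRq^2\le k^3(8n)^{2n+4}\le T^{3/4}K^{K/16}\le T.$$
Assign them to distinct stages in their existing time order, starting with $E_0$. Reveal each digit immediately after the coordinates that must precede it. Every coordinate then has the same information as before. The solution is unchanged, and $x_0^*=aX_0$.

**Step 4 (Information in the leaves).** Consider a node at the end of window $i$ and a fixed set of fewer than $(k+1)^{n-i}$ leaves below it. We claim that the law of their observations does not depend on $s^i$.

For $i=n$ the set is empty. Assume the claim for $i$, and take fewer than $(k+1)^{n-i+1}$ leaves below a node at the start of window $i$. At most $k$ words of this window have $(k+1)^{n-i}$ or more of these leaves below them. By induction and conditional independence, only the outputs at those words affect the law of the observations. By Lemma 6.2(c), the law of those outputs depends on at most $k$ of the $\sigma_j$. These are jointly uniform whatever $s^{i-1}$ is, which proves the claim.

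By Lemma 5.3, fewer than $(k+1)^n$ samples leave the sign $X_0$ uniform. The mean-square error is then at least $a^2>\varepsilon^2$. Finally, $(k+1)^n\ge T^{n/4}\ge T^{K/768}$. The matching upper bound is Theorem 4.4. ∎

**Remark 7.2 (No fully polynomial method).** Fix $\kappa=2$. Given any exponent $r$, choose $\varepsilon$ so small that $K>768r$, and let $T\to\infty$. Theorem 7.1 then excludes a sample bound $O((T/\varepsilon)^r)$. This holds even for unconstrained, smooth, strongly convex programs with scalar decisions.

## 8. Smooth Convex Programs

Consider potential problems that satisfy Assumption 2.1 with monotonicity in place of strong monotonicity. The loss from a first-stage decision $z$ is
$$\mathcal Q(z)=\inf\{F(x):x\text{ is a policy with }x_0=z\}.$$

**Corollary 8.1.** *Let $\varepsilon$ be smaller than a suitable absolute constant. Put $K=\lceil\varepsilon^{-1/2}\rceil$ and $h=\min\{T,\ell K\}$. On this class, the minimax number of samples needed for $\mathbb E\,\mathcal Q(\hat x_0)\le\varepsilon$ is $\binom{h+K}{K}^{\Theta(1)}$.*

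*Proof.* For the upper bound, add $\frac\varepsilon2|x|^2$ to the cost. The regularized problem has a unique solution. Comparing its objective value with that of $x^*$ shows that its norm is at most $\|x^*\|$. After division by $1+\varepsilon$, Assumption 2.1 holds with $\kappa=1+1/\varepsilon$.

Run Algorithm 2 as in Theorem 4.4, with accuracy $1/40$. By Lemma 4.2, the regularized gap in the original scale is at most $(1+\varepsilon)/(2\kappa)=\varepsilon/2$. The regularization contributes at most $\varepsilon/2$ more. For fixed seeds the output is a policy, so $\mathbb E\,\mathcal Q(\hat x_0)\le\varepsilon$.

For the lower bound, take the strongly convex subclass with $\kappa=1/(3200\varepsilon)$. By (2.1), expected loss at most $\varepsilon$ implies $\mathbb E|\hat x_0-x_0^*|^2\le1/1600$. Apply Theorem 6.4 with accuracy $1/40$.

In both arguments, $\lceil\sqrt\kappa\log40\rceil$ is within absolute factors of $\varepsilon^{-1/2}$. Inequality (2.2) completes the proof. ∎

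## 9. Conclusion

**Summary.** For strongly monotone Lipschitz multistage inclusions, a single binomial coefficient describes the joint effect of horizon, coupling range and conditioning on the sample complexity. The deterministic iteration count $K$ enters the exponent. With bounded range, the complexity is bounded independently of the horizon. With unrestricted range and a long horizon, it is a polynomial in the horizon of degree $\Theta(K)$. For convex programs, inertial acceleration reduces this degree by a factor of order $\sqrt\kappa$.

**Limitations and future directions.** The constants in our exponents are far apart, and the algorithms have not been tuned or tested numerically. The set-valued operators act stagewise, so hard constraints linking different stages are not covered. For scalar decisions, our bounds match only when $T\ge K^K$. The dependence on dimension at shorter horizons is not determined here.
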